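# Global convergence of noisy softmax policy gradient with deep neural networks in the mean-field regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider entropy-regularized discounted Markov Decision Processes with a softmax policy whose logits are computed by a deep, fully connected tanh network. All layers are trained in the mean-field (maximal update) scaling, from a Gaussian initialization, by policy gradient with arbitrarily weak, slowly decreasing weight decay and Langevin noise. On continuous state and action spaces, with trainable gains on the last hidden layer, we prove that the value of the policy tends to the global optimum as time and width tend to infinity in any manner. Neither convergence of the parameters nor realizability of the value functions is assumed. On finite spaces the gains are unnecessary, and the optimality gap at time $t$ and width $N$ is $O(1/t+1/N)$.

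## 1. Introduction

Many successes of deep reinforcement learning come from applying policy gradient to a network with several hidden layers, whose features change during training. Two sources of nonconvexity make this hard to analyze. The value is not concave in the logits of the policy, and the logits depend nonlinearly on the weights.

Agazzi and Lu [1] treated one infinitely wide hidden layer. They proved that *if* the mean-field dynamics converges, then its limit is an optimal policy, and they named quantitative convergence as the main open problem. Depth is a further obstacle: the output of a deep network is not linear in a distribution of neurons, and its lower layers may discard information that the upper layers need.

We prove convergence at every depth once an arbitrarily small Langevin term is added to the dynamics.

**Contributions.**

- We show that every hidden layer remains a universal approximator throughout training, at any positive noise level (Proposition 1).
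- For every MDP on compact spaces with continuous reward and transition density, we prove convergence to the optimal value (Theorem 2). The training time does not depend on the width, and the guarantee holds at finite width for all later times. At a fixed noise level $\lambda$ the error is $O(\lambda)$ at most times, with a constant independent of dimension and depth.
- For finite MDPs and the plain multilayer perceptron, we prove the rate $O(1/t+1/N)$ (Theorem 4). The key step is a bound, uniform in the temperature, on *all* solutions of the self-consistent equations of a deep network.

**Related works.** Conditional optimality for noiseless shallow networks goes back to Chizat and Bach [7] and is extended in [1, 18]. The results for deep networks in [5, 16] also assume a form of convergence. With noise, shallow networks are well understood for convex losses [6, 15, 17], and the annealing schedule of [6] is logarithmic.

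In reinforcement learning, convergence is known for tabular policies [14], for log-linear policies under realizability [4], and for nearly linear networks [21]. The mean-field analyses [12, 22] concern one hidden layer, and the convergence theorem of [12] needs strong parameter regularization.

The closest work on deep networks is by Tsipory et al. [20], who treat Langevin training with the square loss on a finite sample. They require the width to exceed the inverse temperature times a factor growing with the sample size. Our inverse temperature is $N/\lambda$ with $\lambda$ small, which is outside that regime. We borrow their idea of transferring very likely events from the initialization to later times.

The self-consistent equations of Appendix D were derived by methods of statistical physics in [13]; see also [19]. Fisher information is used as a measure of stationarity in [3]. That weight decay on a product of two weights acts as an $\ell^1$ penalty is classical [10].

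## 2. Markov Decision Processes and policy gradients

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be an MDP with $\gamma\in[0,1)$, where $X=\mathcal S\times\mathcal A$ is a compact subset of $\mathbb R^d$. Fix an initial law $\rho_0$ on $\mathcal S$, a reference probability $\bar\pi$ on $\mathcal A$, and $\tau>0$. For functions, $\|\cdot\|$ is the supremum norm. Relative entropy is denoted by $H$.

Each $f\in C(X)$ defines a policy $\pi_f(s,da)\propto e^{f(s,a)}\bar\pi(da)$, with value functions
$$V_f(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\tau H(\pi_f(s_t)|\bar\pi)\big)\Big|s_0=s\Big],\qquad Q_f=r+\gamma PV_f .$$
The optimal values $V^*,Q^*$ over all policies are attained by $\pi^*=\pi_{Q^*/\tau}$ (see [12]). We study the optimality gap
$$\mathcal L(f)=\int(V^*-V_f)\,d\rho_0\ge0 .$$
Put $q_f=Q_f/\tau$ and $\rho_f=\sum_t\gamma^t\rho_0P_{\pi_f}^t$. The policy gradient is the signed measure $m_f$ on $X$ given by
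$$-D\mathcal L(f)[g]=\langle m_f,g\rangle=\tau\int\operatorname{Cov}_{\pi_f(s)}(q_f-f,\,g)\,\rho_f(ds).\tag{1}$$

### Deep softmax policies in the mean-field regime

Let $\sigma=\tanh$ and $z^0(x)=(x,1)$. For $l=1,\dots,L$, let the matrix $W^l$ have rows $w^l_1,\dots,w^l_N$, and set
$$h^l_j=w^l_j\cdot z^{l-1},\qquad z^l=\Big(\frac{\sigma(h^l_1)}{\sqrt N},\dots,\frac{\sigma(h^l_N)}{\sqrt N},1\Big),\qquad f_\theta=\frac1N\sum_{j=1}^Nb_jc_j\,\sigma(h^L_j).\tag{2}$$
In the network *with gains*, $\theta=(W^1,\dots,W^L,b,c)$. In the *plain* network, $c_j\equiv1$ is not a parameter. We write $\mathcal L(\theta)=\mathcal L(f_\theta)$.

Training starts from the standard Gaussian law $\mathsf G$ and follows
$$d\theta_t=-N\nabla\mathcal L(\theta_t)\,dt-\lambda_t\theta_t\,dt+\sqrt{2\lambda_t}\,d\mathsf B_t ,\tag{3}$$
where $\mathsf B$ is a Brownian motion. This is the scaling in which every layer learns features [13, 23]. For the plain network with $L=1$ and $\lambda=0$, it is the dynamics of [1].

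The *schedule* $\lambda_t\in(0,1]$ is a nonincreasing step function, and its intervals of constancy are called *stages*. During a stage, (3) is reversible for
$$\nu_\lambda=e^{-N\mathcal L/\lambda}\,\mathsf G .$$
For a probability measure $\mu=\psi^2\nu_\lambda$, we measure the failure of stationarity by $\mathcal D_\lambda(\mu)=\int|\nabla\psi|^2d\nu_\lambda$. If $\mu_t$ is the law of $\theta_t$, the free energy is
$$F_t=\mathbb E\mathcal L(\theta_t)+\frac{\lambda_t}NH(\mu_t|\mathsf G).$$
It does not increase when $\lambda$ is lowered. Within a stage it satisfies (see Appendix A)
$$F_t+\frac{4\lambda^2}N\int_s^t\mathcal D_\lambda(\mu_u)\,du\le F_s .\tag{4}$$

## 3. Simplified setting: the bandit problem

We first describe the argument informally for one state and $\gamma=0$, so that $q=r/\tau$. Consider the network with gains, and put
$$A=\frac1{2N}\sum_j(b_j^2+c_j^2)\ \ge\ \|f_\theta\| .$$

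**Statics.** In a stationary state of a very wide network, a neuron $(b,c,w)$ of the last layer has density proportional to
$$\exp\Big(-\tfrac12(b^2+c^2+|w|^2)+\tfrac{bc}\lambda\langle m_f,\sigma(w\cdot z^{L-1})\rangle\Big).$$
This is integrable only if $|\langle m_f,\sigma(w\cdot z^{L-1})\rangle|\le\lambda$ for all $w$. When $L=1$, the condition tests $m_f$ only against ridge functions. When $L\ge2$, the function $w\cdot z^{L-1}$ can approximate any continuous function, and we obtain $\langle m_f,q\rangle\lesssim\lambda\|q\|$.

Stationarity under dilations of $(b,c)$ gives $\langle m_f,f\rangle=\lambda(A-1)$. Subtracting,
$$\tau\operatorname{Var}_{\pi_f}(q-f)+\lambda A\lesssim\lambda(1+\|q\|).$$
A small variance alone would not give optimality, since the policy could neglect a set of good actions. The bound on $A$ keeps the logits bounded and excludes this.

**Dynamics.** By (4), the law $\mu_t$ is nearly stationary outside a set of times whose measure is bounded independently of $N$. Moreover $H(\mu_t|\mathsf G)=O(N/\lambda)$. This entropy bound replaces the support condition of [1], because destroying the universality of a layer costs more than any fixed multiple of $N$.

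## 4. Results in the general setting

### 4.1 Assumptions

**Assumption 1.** The reward $r$ is continuous on $X$, and $P(x,ds')=p(x,s')\rho_0(ds')$ with $p$ continuous on $X\times\mathcal S$.

This assumption is in force throughout. It holds for every finite MDP in which $\rho_0$ has full support. We set $C_0=1+2(\|r\|+\tau)/(1-\gamma)$.

### 4.2 Expressivity of the hidden layers

**Proposition 1.** *Let $l\ge1$, $g\in C(X)$ and $\eta,K>0$. There is $R$ such that, for all large $N$, the following holds with $\mathsf G$-probability at least $1-e^{-KN}$: some $u\in\mathbb R^N\times\{0\}$ satisfies $|u|\le R$ and $\|u\cdot z^l-g\|\le\eta$.*

Since $K$ is arbitrary, the approximation property passes to every law with entropy $O(N)$.

### 4.3 Optimality

**Theorem 2.** *Consider the network with gains, of any depth $L\ge2$. There are a constant $C$, depending only on $\|r\|,\|p\|,\gamma,\tau$, and finite numbers $T_\lambda,N_\lambda\geq 1$ for $\lambda\in(0,1]$, with the following properties.*

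*(a) If $\lambda_t\equiv\lambda$ and $N\ge N_\lambda$, then $\mathbb E\mathcal L(\theta_t)\le C\lambda$ for all $t\geq 0$ outside a set of Lebesgue measure at most $T_\lambda$.*

*(b) Fix any $\lambda_0\in(0,1]$. Let stage $k$ have noise level $\lambda_k=2^{-k}\lambda_0$ and an independent duration, uniform on $[0,S_k]$, where $S_k\ge T_{\lambda_k}/\lambda_k$. Then for every $k\ge1$,*
$$\mathbb E\mathcal L(\theta_t)\le C(k+1)2^{-k}\qquad\text{whenever}\quad t\ge\sum_{i<k}S_i,\quad N\ge\max_{i<k}N_{\lambda_i}.$$
*In particular, $\mathbb E\mathcal L(\theta_t)\to0$ as $\min(t,N)\to\infty$.*

The theorem follows from (4) and the next statement, which says that nearly stationary laws are nearly optimal.

**Proposition 3.** *In the setting of Theorem 2 there is $C_1$, depending only on $\|r\|,\|p\|,\gamma,\tau$, with the following property. For all $\lambda\in(0,1]$ and $K>0$ there are $\iota>0$ and $N_0$ such that, for $N\ge N_0$, the conditions*
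$$H(\mu|\mathsf G)\le KN,\qquad\mathcal D_\lambda(\mu)\le\iota N,\qquad\mathbb E_\mu[\mathcal L;\mathcal L>12C_0]\le\iota$$
*imply $\mathbb E_\mu\mathcal L\le C_1\lambda$.*

### 4.4 Rate of convergence

In the next result the points of $X$ need not be linearly independent or in general position.

**Theorem 4.** *Let $X$ be finite, and consider the plain network of any depth $L\ge1$. For every $\lambda_0\in(0,1]$ there are $S,C,N_0$ with the following property. Let stage $k$ have noise level $\lambda_k=2^{-k}\lambda_0$ and duration $S/\lambda_k$, except that the last stage with $\lambda_k\ge1/N$ lasts forever. Then*
$$\mathbb E\mathcal L(\theta_t)\le C\Big(\frac1t+\frac1N\Big)\qquad\text{for all }t>0,\ N\ge N_0 .$$

Without gains, the integrability argument of Section 3 is unavailable. We show instead that nearly stationary laws have bounded entropy per neuron, uniformly in the noise level.

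**Proposition 5.** *In the setting of Theorem 4 there is $K_0>0$ with the following property. For every $K$ there are $\iota>0$ and $N_0$ such that, for $N\ge N_0$ and $\lambda\in[1/N,1]$, every probability measure $\mu=\psi^2\nu_\lambda$ with $\psi^2\le e^{KN}$ and $\mathcal D_\lambda(\mu)\le\iota N$ satisfies*
$$\int\log\psi^2\,d\mu\le K_0N .$$

The essential point is that $K_0$ does not depend on $K$. Each stage therefore restores the same entropy bound, and the constants do not deteriorate as the noise is lowered.

## 5. Conclusions and future work

Weak Langevin noise makes softmax policy gradient globally convergent for deep networks in the feature-learning scaling, in a time independent of the width.

The numbers $T_\lambda,N_\lambda$ and the constants of Theorem 4 come from compactness arguments. They depend on the MDP and the depth, and may be very large. We do not prove convergence of the noiseless flow, and, as in [1], gradients are exact and time is continuous. It also remains open whether Theorem 2 holds without gains.

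## References

1. A. Agazzi, J. Lu. Global optimality of softmax policy gradient with single hidden layer neural networks in the mean-field regime. arXiv:2010.11858.
2. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
3. K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling. COLT 2022.
4. Z. Chen, D. Šiška, Ł. Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939.
5. Z. Chen, G. Yang, Q. Zhao, Q. Gu. Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization. arXiv:2503.09565.
6. L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009.
7. L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS 2018.
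8. G. Cybenko. Approximation by superpositions of a sigmoidal function. Math. Control Signals Systems, 1989.
9. A. Grigor'yan. *Heat Kernel and Analysis on Manifolds*. AMS, 2009.
10. P. Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. Comput. Statist. Data Anal., 2017.
11. A. Hoffman. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards, 1952.
12. B. Kerimkulov, J.-M. Leahy, D. Šiška, Ł. Szpruch. Convergence of policy gradient for entropy regularized MDPs with neural network approximation in the mean-field regime. arXiv:2201.07296.
13. C. Lauditi, B. Bordelon, C. Pehlevan. Adaptive kernel predictors from feature-learning infinite limits of neural networks. arXiv:2502.07998.
14. J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML 2020.
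15. S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
16. P.-M. Nguyen, H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. arXiv:2001.11443.
17. A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS 2022.
18. R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
19. I. Seroussi, G. Naveh, Z. Ringel. Separation of scales and a thermodynamic description of feature learning in some CNNs. Nat. Commun., 2023.
20. M. Tsipory, O. Gaash, I. Harel, N. Srebro, D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
21. L. Wang, Q. Cai, Z. Yang, Z. Wang. Neural policy gradient methods: global optimality and rates of convergence. ICLR 2020.
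22. K. Yamamoto, K. Oko, Z. Yang, T. Suzuki. Mean field Langevin actor-critic. ICML 2024.
23. G. Yang, E. Hu. Feature learning in infinite-width neural networks. ICML 2021.

## Appendix A. Properties of the policy gradient dynamics

**Lemma A.1.**

*(a) The maps $\mathcal L$ and $f\mapsto q_f$ are smooth on $C(X)$, with derivatives bounded on bounded sets. Formula (1) holds, and $\mathcal L(f)\le C_0(1+\|f\|)$.*

*(b) The set $\{q_f:\mathcal L(f)\le12C_0\}$ is relatively compact in $C(X)$. It lies in a ball of radius $B\ge1$ depending only on $\|r\|,\|p\|,\gamma,\tau$.*

*(c) Let $\mathcal V(f)=\langle m_f,q_f-f\rangle\ge0$ and $\kappa=\|p\|/(1-\gamma)$. Then $\mathcal L(f)\le\kappa e^{2\|q_f-f\|}\mathcal V(f)$.*

*(d) If $X$ is finite, then $\mathcal L$ and $q_f$ are bounded.*

*Proof.* (a) The Bellman equation reads
$$V_f=\int\Big(r+\gamma PV_f-\tau\log\frac{d\pi_f}{d\bar\pi}\Big)d\pi_f .$$
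Its coefficients are smooth in $f$, and $(1-\gamma P_{\pi_f})^{-1}$ has norm at most $(1-\gamma)^{-1}$. This gives the regularity. Differentiating in the direction $g$ gives $\dot V=\gamma P_{\pi_f}\dot V+\operatorname{Cov}_{\pi_f}(Q_f-\tau f,g)$, which is (1). The growth bound follows from $H(\pi_f|\bar\pi)\le2\|f\|$.

(b) We have $Q_f=Q^*-\gamma\int p(\cdot,s')(V^*-V_f)(s')\rho_0(ds')$. The nonnegative measure $(V^*-V_f)\rho_0$ has mass $\mathcal L(f)$, and $\|Q^*\|\le\|r\|/(1-\gamma)$. Apply Arzelà–Ascoli.

(c) We argue as in [14]. By the Gibbs variational principle,
$$(1-\gamma P_{\pi^*})(V^*-V_f)\le\tau\log\int e^{q_f}d\bar\pi-V_f=\tau\log\mathbb E_{\pi_f}e^{v-\mathbb E_{\pi_f}v},\qquad v=q_f-f .$$
The right side is at most $\tau e^{2\|v\|}\operatorname{Var}_{\pi_f}v$. Integrate against $\sum_t\gamma^t\rho_0P_{\pi^*}^t\le\kappa\rho_0\le\kappa\rho_f$.

(d) On a finite action set, $H(\pi_f|\bar\pi)$ is bounded. ∎

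**Standard tools.** The measure $\nu_\lambda$ is finite and has a smooth positive density. Hence (3) does not explode, and its semigroup is the symmetric one with Dirichlet form $\lambda\int|\nabla\psi|^2d\nu_\lambda$ [9]. Since $F_t=\frac\lambda N\int\log\frac{d\mu_t}{d\nu_\lambda}d\mu_t$, inequality (4) is the usual entropy dissipation inequality [2].

For a vector field $\xi$, put
$$\operatorname{div}_\lambda\xi=\operatorname{div}\xi-\theta\cdot\xi-\tfrac N\lambda\nabla\mathcal L\cdot\xi .$$
If $\xi$ is locally Lipschitz and both $\xi$ and $\operatorname{div}_\lambda\xi$ are bounded, integration by parts gives
$$|\mathbb E_\mu\operatorname{div}_\lambda\xi|\le2\,\mathcal D_\lambda(\mu)^{1/2}\big(\mathbb E_\mu|\xi|^2\big)^{1/2}.\tag{A.1}$$
We also use three classical inequalities.

- The Gaussian logarithmic Sobolev inequality: $H(\phi^2\mathsf G|\mathsf G)\le2\int|\nabla\phi|^2d\mathsf G$ for probability measures $\phi^2\mathsf G$.
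- The bound $\mathbb P(\|W\|_{\rm op}>\sqrt n+\sqrt{n'}+y)\le e^{-y^2/2}$ for a standard Gaussian $n\times n'$ matrix.
- The entropy inequality
$$\mu(E)\le\frac{H(\mu|\mathsf G)+\log2}{\log(1/\mathsf G(E))}.\tag{A.2}$$

**Lemma A.2.** *For the network with gains and any schedule, $F_t\le2C_0$, and $\mu_t(\mathcal L>y)\le3e^{-Ny/(8C_0)}$ for all $t$ and all $y\ge12C_0$.*

*Proof.* First, $F_t\le F_0\le C_0(1+\mathbb E_{\mathsf G}A)=2C_0$.

Next let $\Gamma_\lambda=e^{-Ny/2}e^{N(y-\mathcal L)/\lambda}\mathsf G$, and follow the mass of $(\mu_t-\Gamma_{\lambda_t})_+$. Initially it is at most $\mathsf G(\mathcal L>y/2)$. It does not increase within a stage, because $\Gamma_\lambda$ is invariant. When $\lambda$ is lowered, $\Gamma_\lambda$ decreases only on $\{\mathcal L>y\}$, where it is below $e^{-Ny/2}\mathsf G$. So all the jumps together add at most $e^{-Ny/2}$. Therefore
$$\mu_t(\mathcal L>y)\le\mathsf G(\mathcal L>y/2)+2e^{-Ny/2}.$$
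Conclude using $\mathcal L\le C_0(1+A)$ and $\mathbb E_{\mathsf G}e^{NA/2}=2^N$. ∎

## Appendix B. Proofs of expressivity

**Lemma B.1.** *Let $z:X\to\mathbb R^k$ be continuous, with $|z|\le\sqrt2$ and last coordinate $1$. Let $\|m\|_{TV}\le1$, and suppose that*
$$|u|\le R,\qquad\|u\cdot z\|\le2,\qquad\langle m,u\cdot z\rangle\ge\eta>0 .$$
*Put $\varphi(w)=\langle m,\sigma(w\cdot z)\rangle$, with $w$ standard Gaussian. Then*

*(i) $\mathbb P(\varphi(w)\ge\eta/8)\ge p_0>0$;*

*(ii) $\mathbb P(|\varphi(w)|\le s)\le\omega(s)$, where $\omega(s)\to0$ as $s\to0$.*

*Here $p_0$ and $\omega$ depend only on $R$ and $\eta$.*

*Proof.* Let $e$ be the last basis vector. Decompose $w=y+w'$, with $y\in\operatorname{span}(u,e)$ and $w'$ orthogonal to this space. Put $g=u\cdot z$ and $v=w'\cdot z$. For $D>0$, the event $\int|v|\,d|m|\le D$ has probability at least $1-\sqrt2/D$. Fix $w'$ in this event.

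The primitive $\log\cosh$ of $\sigma$ is 1-Lipschitz and lies between $|\cdot|-\log2$ and $|\cdot|$. Hence
$$\Big|\int_{-3}^3\sigma\big(T(g-t)+v\big)\,dt-2g\Big|\le\frac{2(|v|+1)}T .$$
Take $T=4(D+1)/\eta$ and integrate against $m$. We find a point $y_0=T(u-te)$ with $|y_0|\le T(R+3)$ and $\varphi(y_0+w')\ge\eta/4$.

Since $\varphi$ is $\sqrt2$-Lipschitz, $\varphi(y+w')\ge\eta/8$ for $|y-y_0|\le\eta/12$. As $y$ is Gaussian in dimension at most two, the choice $D=3$ gives (i).

The function $y\mapsto\varphi(y+w')$ extends holomorphically to $|\operatorname{Im}y|<1/2$ and is bounded by $1$ there. Consider all such holomorphic functions whose modulus reaches $\eta/4$ on the real ball of radius $T(R+3)$. By Montel's theorem they form a compact family, and each has a Lebesgue-null real zero set. If $\varphi_i\to\varphi_\infty$ in this family and $s_i\to0$, then
$$\limsup_i\mathbb P(|\varphi_i(y)|\le s_i)\le\mathbb P(\varphi_\infty(y)=0)=0 .$$
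So the small-ball probability tends to zero uniformly over the family. Letting $D\to\infty$ gives (ii). ∎

**Proof of Proposition 1.** We may assume $\|g\|\le1$ and $\eta\le1$. We use induction on $l$. Let
$$\mathcal M=\{m:\|m\|_{TV}\le1,\ \langle m,g\rangle\ge\eta\},\qquad\varphi_m(w)=\langle m,\sigma(w\cdot z^{l-1})\rangle .$$
We first claim that, conditionally on the lower layers and outside an event of probability $e^{-(K+1)N}$,
$$\sup_{m\in\mathcal M}\mathbb P(|\varphi_m(w)|\le s)\le\omega(s),\tag{B.1}$$
where $\omega(0+)=0$ and $\omega$ does not depend on $N$.

For $l=1$, each $\varphi_m$ is analytic. It is not identically zero, because the functions $\sigma(w\cdot z^0)$ span a dense subspace of $C(X)$ [8]. Since $\mathcal M$ is weak-* compact, the last argument of Lemma B.1 gives (B.1). For $l\ge2$, apply the induction hypothesis with precision $\eta/2$ and exponent $K+1$, and then Lemma B.1(ii).

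Choose $s$ with $2\omega(s)^{1/2}\le e^{-K-1}$, and let $\hat z$ consist of the first $N$ coordinates of $z^l$. Outside an event of probability $e^{-(K+1)N}$, the matrices $W^1,\dots,W^l$ have operator norm $O(\sqrt N)$. Then $\hat z$ is $\Lambda$-Lipschitz, with $\Lambda$ independent of $N$.

By Arzelà–Ascoli there is a finite set $\mathcal M_0\subset\mathcal M$, independent of $N$, which approximates each $m\in\mathcal M$ within $s/4$, uniformly over $\Lambda$-Lipschitz test functions bounded by $1$. For fixed $m\in\mathcal M_0$,
$$\Big|\int\hat z\,dm\Big|^2=\frac1N\sum_j\varphi_m(w^l_j)^2 .$$
This is below $s^2/2$ only if at least half of the terms are below $s^2$. By (B.1), that has conditional probability at most $2^N\omega(s)^{N/2}\le e^{-(K+1)N}$.

A union bound shows that, for large $N$ and with probability at least $1-e^{-KN}$, we have $|\int\hat z\,dm|\ge s/4$ for every $m\in\mathcal M$. With $R=4/s$, duality gives
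$$\min_{|u|\le R}\|u\cdot\hat z-g\|=\sup_{\|m\|_{TV}\le1}\Big(\langle m,g\rangle-R\Big|\int\hat z\,dm\Big|\Big)\le\eta .\qquad∎$$

## Appendix C. Proofs of optimality

Fix $\lambda$ and $K$. Consider laws $\mu=\psi^2\nu_\lambda$ along a sequence $N\to\infty$, with
$$H(\mu|\mathsf G)\le KN,\qquad\mathcal D_\lambda(\mu)=o(N).\tag{C.1}$$
Since $\mathbb E_{\mathsf G}e^{NA/2}=2^N$, the variational formula for entropy gives $\mathbb E_\mu A\le2K+2$. We write $f=f_\theta$.

**Lemma C.1.** *Under (C.1), $\mu(\langle m_f,g\rangle>18\lambda)\to0$ for every $g\in C(X)$ with $\|g\|\le1$.*

*Proof.* Fix $\delta>0$, and choose $A_0$ with $\mu(A>A_0)\le\delta$. Let $\Lambda\ge1$ bound the first two derivatives of $\mathcal L$ on the ball of radius $A_0+1$. By Proposition 1 and (A.2), there is $R_1$ such that the event
$$E=\{\exists u:\ |u|\le R_1,\ \|u\cdot z^{L-1}-g\|\le\lambda/\Lambda\}$$
has $\mu(E^c)\le\delta$ for large $N$. This is where $L\ge2$ is used.

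Let $f_j=f-b_jc_j\sigma(h_j^L)/N$, and define
$$E_j=E\cap\{\|f_j\|\le A_0,\ \langle m_{f_j},g\rangle\ge17\lambda\}.$$
This event does not depend on the neuron $\theta_j=(b_j,c_j,w_j^L)$. Fix the other parameters in $E_j$, and put
$$G(w)=\langle m_{f_j},\sigma(w\cdot z^{L-1})\rangle/\lambda .$$
Then $|G|\le\Lambda/\lambda$. Lemma B.1(i), with $m=m_{f_j}/\Lambda$ and $\eta=16\lambda/\Lambda$, shows that $G\ge2$ on a set of Gaussian measure at least $p_0>0$, independent of $N$.

Let $\Omega_R=[-R,R]^2\times\mathbb R^{N+1}$. Let $\bar\nu$ be the conditional law of $\theta_j$ under $\nu_\lambda$, restricted to $\Omega_R$ and normalized. By Taylor's formula, its density with respect to $db\,dc\,\mathcal N(0,I)(dw)$ is proportional to
$$\exp\big(-\tfrac12(b^2+c^2)+bc\,G(w)+\epsilon\big),\qquad|\epsilon|\le\frac{\Lambda R^4}{\lambda N}\le1$$
for large $N$. The region $b,c\in[R-1,R]$, $G\ge2$ contributes at least $p_0\exp(2(R-1)^2-R^2-1)$ to the normalizing constant, and this tends to infinity with $R$. Put $R_0=2\sqrt{A_0}$. We can therefore fix $R>R_0$, independent of $N$, with $\bar\nu(\Omega_{R_0})\le\delta$.

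The measure $\bar\nu$ has a density bounded above and below with respect to the product of a uniform law and a Gaussian law. By tensorization and bounded perturbation [2], it satisfies a Poincaré inequality with a constant $C_P$ independent of $N$. Splitting $\psi$ into its mean and its fluctuation gives
$$\int_{\Omega_{R_0}}\psi^2d\bar\nu\le2\delta\int\psi^2d\bar\nu+2C_P\int|\nabla_{\theta_j}\psi|^2d\bar\nu .$$
Undo the normalization, integrate over $E_j$, and average over $j$:
$$\frac1N\sum_j\mu\big(E_j\cap\{\theta_j\in\Omega_{R_0}\}\big)\le2\delta+\frac{2C_P}N\mathcal D_\lambda(\mu)=2\delta+o(1).$$

On $E\cap\{A\le A_0,\ \langle m_f,g\rangle>18\lambda\}$, at least half of the indices satisfy $b_j^2+c_j^2\le4A_0$. For these, $\theta_j\in\Omega_{R_0}$ and $\|f-f_j\|\le2A_0/N$. Also $\|f_j\|\le A$, so $E_j$ holds for large $N$. Hence $\mu(\langle m_f,g\rangle>18\lambda)\le6\delta+o(1)$. ∎

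**Proof of Proposition 3.** Put $B'=19B+1$ and $C_1=2\kappa B'e^{2(B+B'+2)}$. If the statement fails, there is a sequence satisfying (C.1) with $\mathbb E_\mu[\mathcal L;\mathcal L>12C_0]\to0$ and $\mathbb E_\mu\mathcal L>C_1\lambda$.

The variables $\|m_f\|_{TV}$ are tight, because $A$ is. Applying Lemma C.1 to finite nets of the set in Lemma A.1(b), we get
$$\mu(\langle m_f,q_f\rangle>19B\lambda)\to0.\tag{C.2}$$

Let $\chi:[0,\infty)\to[0,1]$ be smooth with compact support. Let $\xi$ equal $\frac12\chi(A)(b,c)$ in the coordinates $(b,c)$ and zero in the others. Then $|\xi|^2=O(N)$, and
$$\operatorname{div}_\lambda\xi=N\chi(A)\big(1-A+\langle m_f,f\rangle/\lambda\big)+A\chi'(A).$$
Use (A.1), the identity $\langle m_f,f\rangle=\langle m_f,q_f\rangle-\mathcal V(f)$, and (C.2). All these quantities are bounded on the support of $\chi(A)$, so
$$\limsup\mathbb E_\mu\big[\chi(A)\big(A-B'+\mathcal V(f)/\lambda\big)\big]\le0 .$$

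Taking $\chi$ supported in $[B'+1,\infty)$ and using the tightness of $A$, we obtain $\mu(A>B'+2)\to0$. Taking $\chi=1$ on $[0,B'+2]$, we obtain
$$\limsup\mathbb E_\mu[\mathcal V;A\le B'+2]\le B'\lambda .$$
Lemma A.1(b,c) now gives $\limsup\mathbb E_\mu\mathcal L\le C_1\lambda/2$, a contradiction. ∎

**Proof of Theorem 2.** Take $\iota$ and $N_0$ from Proposition 3 with $K=2C_0/\lambda$. By Lemma A.2, the first and third conditions of that proposition hold throughout any stage with noise level $\lambda$, once $N$ exceeds some $N_\lambda\ge N_0$.

At each time of such a stage with $\mathbb E\mathcal L(\theta_t)>C_1\lambda$, we therefore have $\mathcal D_\lambda(\mu_t)>\iota N$. By (4), these times have measure at most
$$T_\lambda=1+\frac{C_0}{2\lambda^2\iota}.$$
This proves (a), with $C=C_1+2C_0$.

For (b), condition on the durations. Let $Y_k$ be the value of $F_t/\lambda_t$ at the start of stage $k$, and let $\ell_k$ be the expected gap at its end. By (4) and the definition of $F_t$,
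$$Y_{k+1}\le Y_k+\ell_k/\lambda_k .$$
Averaging over the duration of stage $k$ gives $\mathbb E\ell_k\le C_1\lambda_k+2C_0T_{\lambda_k}/S_k\le C\lambda_k$. Hence $\mathbb EY_k\le2C_0/\lambda_0+Ck$. From the start of stage $k$ onward we have $F_t\le\lambda_kY_k$, which proves (b). ∎

## Appendix D. Proofs of the rate

Let $X=\{x_1,\dots,x_n\}$. We identify functions and measures on $X$ with vectors, and apply $\sigma$ entrywise. Let $Z^l$ be the matrix with columns $z^l(x_i)$, and put $\Phi^0=(Z^0)^\top Z^0$. By [8], the functions $h\mapsto\sigma(h_i)$ are linearly independent on the range of $\Phi^0$.

### D.1 The self-consistent equations

**Lemma D.1.** *Let $M^1,\dots,M^L$ be symmetric matrices, and put $U^l(h)=\frac12\sigma(h)^\top M^l\sigma(h)$. Suppose that probability measures $\mathsf p_l$ on $\mathbb R^n$, with expectations $\mathbb E_l$, and a vector $\alpha$ satisfy*
$$\begin{gathered}\mathsf p_l\propto e^{U^l}\mathcal N(0,\Phi^{l-1}),\qquad\Psi^l=\mathbb E_l[\sigma\sigma^\top]\succ0,\qquad\Phi^l=\mathbf 1\mathbf 1^\top+\Psi^l,\\ \mathbb E_{l+1}[hh^\top]=\Phi^l+\Phi^lM^l\Phi^l\quad(l<L),\qquad M^L=\alpha\alpha^\top,\qquad\alpha^\top\Psi^L\alpha\le\bar q|\alpha| .\end{gathered}\tag{D.1}$$
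*Then $\alpha$, $M^l$ and $(\Psi^l)^{-1}$ are bounded by a constant depending only on $X,L,\bar q$.*

*Proof.* Constants $C$ depend only on $X,L,\bar q$. Note that $\|\Phi^l\|_{\rm op}\le C$.

*Step 1: $M^l$ is positive up to a lower-order term.* For $l<L$, put $D=\operatorname{diag}(\sigma'(h))$ and $y=M^{l+1}\sigma(h)$. Two Gaussian integrations by parts give
$$M^l=\mathbb E_{l+1}[D(yy^\top+M^{l+1})D]+\operatorname{diag}\big(\mathbb E_{l+1}[\sigma''(h_i)y_i]\big).$$
Define $B^L=M^L$ and $B^l=\mathbb E_{l+1}[D(yy^\top+B^{l+1})D]\succeq0$. Then $M^l-B^l=\operatorname{diag}(d^l)$, where $d^L=0$ and
$$d_i^l=\mathbb E_{l+1}[\sigma''(h_i)y_i]+\mathbb E_{l+1}[\sigma'(h_i)^2]\,d_i^{l+1}.$$
Since $|\sigma''|\le2\sigma'\le2$, Cauchy–Schwarz and downward induction give $|d_i^l|\le2(L-l)(B_{ii}^l)^{1/2}$. Set
$$\beta_l=3+(\operatorname{tr}B^l)^{1/2},\qquad\beta_{L+1}=3,\qquad R_l=1+\|(\Psi^l)^{-1}\|_{\rm op}^{1/2},\qquad R_0=1 .$$
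We have shown that $\|M^l-B^l\|_{\rm op}\le C\beta_l$. In particular $\|M^l\|_{\rm op}\le C\beta_l^2$.

*Step 2: we prove that*
$$\beta_l\le C(R_{l-1}+\log\beta_{l+1}).\tag{D.2}$$
Let $\mathcal Z_l$ be the normalizing constant of $\mathsf p_l$. For any probability measure $\mathsf p'$,
$$\mathbb E_lU^l\ge\log\mathcal Z_l\ge\mathbb E_{\mathsf p'}U^l-H(\mathsf p'|\mathcal N(0,\Phi^{l-1})).$$
Take $\mathsf p'=\mathcal N(0,\Phi^0)$ if $l=1$, and $\mathsf p'=\mathcal N(0,I)$ otherwise. In both cases $\mathbb E_{\mathsf p'}\sigma\sigma^\top\succeq I/C$. With Step 1 this gives
$$\mathbb E_lU^l\ge\beta_l^2/C-CR_{l-1}^2 .$$

For $l<L$, Step 1 also gives $2\mathbb E_lU^l=\operatorname{tr}(M^l\Psi^l)\le\operatorname{tr}(M^l\Phi^l)+C\beta_l$. Integrating by parts once,
$$\operatorname{tr}(M^l\Phi^l)=\mathbb E_{l+1}[h^\top(\Phi^l)^{-1}h]-n=\sum_i\mathbb E_{l+1}[h_i\sigma'(h_i)y_i].$$
The region $|h_i|\le2\log\beta_{l+1}$ contributes at most $2(B_{ii}^l)^{1/2}\log\beta_{l+1}$. Its complement contributes at most $C$, because $|h_i|\sigma'(h_i)\le4e^{-|h_i|}$ and $|y|\le C\beta_{l+1}^2$.

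Thus $\mathbb E_lU^l\le C\beta_l\log\beta_{l+1}$. For $l=L$ the same bound follows from the last condition in (D.1). Comparing the two bounds proves (D.2).

*Step 3: we prove that*
$$\log R_l\le CR_{l-1}^2\log^2\beta_l .\tag{D.3}$$
Let $t=\log\beta_l$, and let $\mathcal R$ be the range of $\Phi^{l-1}$, which is $\mathbb R^n$ for $l\ge2$. Pick $h\in\mathcal R$ with $U^l(h)\ge\log\mathcal Z_l$. Consider the polyhedron of points $h'\in\mathcal R$ such that
$$h_i'=h_i\ \text{ if }|h_i|\le t,\qquad h_i'\operatorname{sign}h_i\ge t\ \text{ otherwise}.$$
It contains $h$. Hoffman's bound [11] states that the distance from a point to a nonempty polyhedron is at most the violation of the constraints times a constant depending only on the constraint matrix. Only finitely many matrices occur here, so the polyhedron contains a point $h'$ with $|h'|\le Ct$.

Now $|\sigma(h)-\sigma(h')|\le C\beta_l^{-2}$. Hence $U^l\ge\log\mathcal Z_l-C$ on the ball $\mathcal B\subset\mathcal R$ of radius $\beta_l^{-2}$ about $h'$. For every unit vector $v$, it follows that
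$$v^\top\Psi^lv\ge e^{-CR_{l-1}^2t^2}\int_{\mathcal B}(v\cdot\sigma(h))^2dh .$$

It remains to bound the integral below by $e^{-Ct}$. The function $(v\cdot\sigma(h))\prod_i\cosh h_i$ belongs to the finite-dimensional space $\mathcal E$ spanned on $\mathcal R$ by the exponentials $e^{\epsilon\cdot h}$, $\epsilon\in\{\pm1\}^n$. In a fixed norm on $\mathcal E$ it has size at least $1/C$, by linear independence. Translation by $h'$ changes this size by a factor of at most $e^{Ct}$.

Some finite Taylor jet at the origin is injective on $\mathcal E$. Therefore $\|\varphi\|_{L^2(|h|\le s)}\ge s^C\|\varphi\|_{\mathcal E}/C$ for all $\varphi\in\mathcal E$ and $s\le1$. Finally, $\prod_i\cosh h_i\le e^{Ct}$ on $\mathcal B$. These bounds prove (D.3).

*Step 4: closing the estimates.* We show by induction on $l$ that $R_{l-1}\le C_\epsilon\beta_l^\epsilon$ for every $\epsilon>0$. This is trivial for $l=1$. If it holds for $l\le L$, then (D.2) gives $\beta_l\le C\log\beta_{l+1}$, and (D.3) gives
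$$\log R_l\le C\beta_l^{1/2}\le C(\log\beta_{l+1})^{1/2}.$$
This implies the claim for $l+1$. Since $\beta_{L+1}=3$, all the $\beta_l$ and $R_l$ are bounded. ∎

### D.2 Proof of Proposition 5

Consider a sequence with $N\to\infty$, $\lambda\in[1/N,1]$, $\psi^2\le e^{KN}$ and $\mathcal D_\lambda(\mu)=o(N)$. It suffices to bound $\limsup N^{-1}\int\log\psi^2d\mu$ independently of $K$. Below, $\mathbb E=\mathbb E_\mu$. Constants $C$ are independent of $K$, while $O(\cdot)$ and $o(\cdot)$ may depend on it.

*Step 1: localization.* Let $\hat{\mathsf p}_l$ be the empirical law of the vectors $h_j^l\in\mathbb R^n$. Define
$$\Psi^l=\int\sigma\sigma^\top d\hat{\mathsf p}_l,\qquad\Phi^l=(Z^l)^\top Z^l=\mathbf 1\mathbf 1^\top+\Psi^l,\qquad\Sigma^l=\int hh^\top d\hat{\mathsf p}_l,$$
$$M^l=(\Phi^l)^{-1}(\Sigma^{l+1}-\Phi^l)(\Phi^l)^{-1}\ \ (l<L),\qquad\alpha=(\Psi^L)^{-1}f,\qquad M^L=\alpha\alpha^\top,$$
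and define $U^l$ from $M^l$ as before.

We have $\mu\le e^{KN}\mathsf G$. Use Gaussian tail bounds, and Proposition 1 for the indicators of the points $x_i$ with $\eta=1/(2n)$. They show that, for some $\Lambda$, the maximum of the quantities
$$|b|/\sqrt N,\qquad\|W^l\|_{\rm op}/\sqrt N,\qquad\|(\Psi^l)^{-1}\|_{\rm op}$$
exceeds $\Lambda$ with $\mu$-probability at most $e^{-N}$. The first two also have bounded moments of every order. Let $\chi\in[0,1]$ be a Lipschitz function of this maximum, equal to $1$ below $\Lambda$ and to $0$ above $\Lambda+1$.

Call a function of $\theta$ *slow* if, on the support of $\chi$, it is $O(1)$ and its gradient is $O(N^{-1/2})$. On that support, the matrices $W^lZ^{l-1}$ have Frobenius norm $O(\sqrt N)$ and derivative $O(1)$. Hence $\chi$, $f$, $\alpha$ and the $n\times n$ matrices above are slow. So is $\int\varphi\,d\hat{\mathsf p}_l$ whenever $|\nabla\varphi(h)|=O(1+|h|)$.

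If $\phi$ is slow and $|\xi|=O(\sqrt N)$ on the support of $\chi$, then (A.1) applied to $\chi\phi\xi$ gives
$$\mathbb E[\chi\phi\operatorname{div}_\lambda\xi]=o(N).\tag{D.4}$$

*Step 2: vector fields that preserve the output.* Dots denote components of, or derivatives along, a field $\xi$. Let $\zeta:\mathbb R^n\to\mathbb R^n$ be linear, or smooth with compact support. For $l<L$, set
$$\dot w_j^l=Z^{l-1}\zeta(h_j^l),\qquad\text{so that}\quad\dot h_j^l=\Phi^{l-1}\zeta(h_j^l).$$
This moves $Z=Z^l$ with a velocity $\dot Z$ of Frobenius norm $O(1)$. Put $Z^+=(\Phi^l)^{-1}Z^\top$ and $\Pi=ZZ^+$. We compensate in the next layer, $W=W^{l+1}$, by setting
$$\dot W=-WJ,\qquad J=\dot ZZ^+-\big((I-\Pi)\dot ZZ^+\big)^\top .$$
All other components of $\xi$ vanish. Since $JZ=\dot Z$, the product $WZ$ does not move, and neither does $\mathcal L$. Also $|\xi|=O(\sqrt N)$.

The matrix $J$ does not depend on $W$, and it differs from $\Pi\dot ZZ^+$ by a skew-symmetric matrix. So the contribution of $W$ to $\operatorname{div}_\lambda\xi$ is
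$$\operatorname{tr}(W^\top WJ)-N\operatorname{tr}J=N\operatorname{tr}(M^lZ^\top\dot Z)=\sum_j\nabla U^l(h_j^l)\cdot\dot h_j^l .$$
For $l=L$, use the same construction with $b^\top$ in place of $W$ and with the last row of $Z^L$ deleted. Then $b^\top Jb=N\operatorname{tr}(M^LZ^\top\dot Z)$ and $\operatorname{tr}J=O(1)$. In all cases $\operatorname{div}_\lambda\xi=N\mathsf S_\zeta^l+O(1)$, where
$$\mathsf S_\zeta^l=\int\big[\operatorname{tr}(\Phi^{l-1}\nabla\zeta)-h\cdot\zeta+\nabla U^l\cdot\Phi^{l-1}\zeta\big]d\hat{\mathsf p}_l .$$
Taking $\phi=\mathsf S_\zeta^l$ in (D.4), we get $\mathsf S_\zeta^l\to0$ in probability.

*Step 3: vector fields that move the output.* For a smooth map $v:\mathbb R^n\to\mathbb R^n$, let $\xi_v$ have the components $\dot b_j=\sigma(h_j^L)\cdot(\Psi^L)^{-1}v(f)$ and no others. Then $\dot f=v(f)$, and
$$\operatorname{div}_\lambda\xi_v=\operatorname{tr}\nabla v+N(m_f/\lambda-\alpha)\cdot v .\tag{D.5}$$
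For $v=q_f-f$ this equals $N(\mathcal V/\lambda+\mathsf S_0)+O(1)$, where $\mathsf S_0=\alpha\cdot(f-q_f)$. Recall that $\mathcal V\ge0$. Using (D.4) with $\phi=(\mathsf S_0)_+$ and with $\phi=1$, we obtain
$$(\mathsf S_0)_+\to0\ \text{ in probability},\qquad\mathbb E[\chi\mathcal V/\lambda]=-\mathbb E[\chi\mathsf S_0]+o(1).\tag{D.6}$$

*Step 4: bounds independent of $K$.* Fix a countable family of fields $\zeta$ containing a basis of the linear fields and a dense subset of $C_c^1$. Take any deterministic sequence of parameters with $\chi=1$, along which these $\mathsf S_\zeta^l$ and $(\mathsf S_0)_+$ tend to zero. Along a subsequence, $\hat{\mathsf p}_l\to\mathsf p_l$ weakly, and $f$, $\alpha$ and the matrices of Step 1 converge.

The compactly supported fields show that $e^{-U^l}\mathsf p_l$ satisfies the Gaussian integration by parts identity with covariance $\Phi^{l-1}$. Hence $\mathsf p_l\propto e^{U^l}\mathcal N(0,\Phi^{l-1})$.

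For linear $\zeta$, the last term of $\mathsf S_\zeta^l$ grows linearly in $h$, so it passes to the limit. Comparing with the same identity for $\mathsf p_l$ gives $\lim\Sigma^l=\mathbb E_l[hh^\top]$. Finally, $\limsup\mathsf S_0\le0$ gives $\alpha^\top\Psi^L\alpha\le\bar q|\alpha|$, where $\bar q=\sup_f|q_f|$.

Every such limit therefore solves (D.1). By Steps 2 and 3 and Lemma D.1, with probability tending to one,
$$|\alpha|+|f|+\max_l\|M^l\|_{\rm op}\le C.\tag{D.7}$$

For $W=W^{l+1}$ and $\Pi$ as in Step 2, it follows that $\|W\Pi\|_F^2=N(n+\operatorname{tr}M^l\Phi^l)\le CN$. Given $W\Pi$ and the other layers, the matrix $W(I-\Pi)$ is standard Gaussian on a subspace under $\nu_\lambda$. Its conditional entropy under $\mu$ has mean at most $2\mathcal D_\lambda(\mu)=o(N)$, by the logarithmic Sobolev inequality. The conditional form of (A.2) then gives $\|W(I-\Pi)\|_{\rm op}\le4\sqrt N$ with probability tending to one. The same argument applies to $b$.

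By the chain rule, $N\|\nabla_\theta f\|_{\rm op}^2\le\Theta$, where $\Theta\ge1$ is a fixed polynomial in $|b|/\sqrt N$ and the $\|W^l\|_{\rm op}/\sqrt N$ with $l\ge2$. Thus $\Theta$ is slow, and $\Theta\le C$ with probability tending to one.

*Step 5: the entropy.* We have
$$\int\log\psi^2d\mu=N\,\mathbb E\mathcal L/\lambda+H(\mu|\mathsf G).$$
The variables $\mathcal L/\lambda$ are uniformly integrable, since $\mathcal L/\lambda\le CN$ and $\mu(\mathcal L/\lambda>K+1)\le e^{-N}$. So Lemma A.1(c), (D.6) and (D.7) give $\mathbb E\mathcal L/\lambda\le C+o(1)$.

Put $\hat m=m_f/\lambda$ and $\Xi^2=\mathbb E[\chi^2\Theta|\hat m|^2]$. The logarithmic Sobolev inequality gives
$$H(\mu|\mathsf G)\le4\mathcal D_\lambda(\mu)+N\,\mathbb E[\Theta|\hat m|^2]\le N\Xi^2+o(N).$$
Here the event $\{\chi<1\}$ is negligible, because it has probability at most $e^{-N}$ and $|\hat m|\le CN(1+|f|)$.

Apply (A.1) to $\chi^2\Theta\,\xi_{\hat m}$, and use (D.5) together with $|\xi_{\hat m}|=O(\sqrt N|\hat m|)$. After division by $N$, this gives
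$$\Xi^2\le\Xi\,\big(\mathbb E[\chi^2\Theta|\alpha|^2]\big)^{1/2}+\frac1{N\lambda}\mathbb E\big[\chi^2\Theta\,|\operatorname{tr}D^2\mathcal L(f)|\big]+o(1)\,\Xi .$$
Both integrands are $O(1)$, and by Step 4 they are at most $C$ with probability tending to one. Since $N\lambda\ge1$, we conclude that $\limsup\Xi\le C$. ∎

### D.3 Proof of Theorem 4

We use the truncation argument behind Faber–Krahn heat kernel bounds [9]. Put
$$K_1=K_0+1,\qquad K=\max(2K_1+1,\ \sup\mathcal L/\lambda_0).$$
Take $\iota$ and $N_0\ge1/\lambda_0$ from Proposition 5 with $2K+2$ in place of $K$, and set $S=(K+2)/(2\iota)$.

We claim that throughout stage $k$,
$$\mu_t\le g_t\nu_{\lambda_k}+(\text{a measure of mass at most }2ke^{-N}),\tag{D.8}$$
where $0\le g_t\le e^{KN}$ and $\int g_t\,d\nu_{\lambda_k}\le1$. This holds at time zero. It persists within a stage if $g_t$ is evolved by the Markov semigroup. It remains to pass from one stage to the next.

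Write $\lambda=\lambda_k$. Let $\psi_t=(g_t-e^{K_1N})_+$ and $y_t=\int\psi_t^2d\nu_\lambda$. Then
$$y_t\le e^{KN},\qquad\nu_\lambda(\psi_t>0)\le e^{-K_1N},\qquad\dot y_t=-2\lambda\int|\nabla\psi_t|^2d\nu_\lambda .$$
As long as $y_t\ge e^{-2N}$, the probability density $\psi_t^2/y_t$ is at most $e^{(2K+2)N}$. By Jensen's inequality, its entropy relative to $\nu_\lambda$ is at least $K_1N>K_0N$. Proposition 5 therefore forces $\dot y_t\le-2\lambda\iota Ny_t$.

At the end of the stage we thus have $y_t\le e^{-2N}$, and so $\int\psi_t\,d\nu_\lambda\le e^{-N}$. Replace $g_t$ by $\min(g_t,e^{K_1N})$, and restrict it to $\{\mathcal L\le(K_1+1)\lambda\}$. Each operation removes mass at most $e^{-N}$. On the remaining set,
$$\nu_\lambda=e^{N\mathcal L/\lambda}\nu_{\lambda/2}\le e^{(K_1+1)N}\nu_{\lambda/2}.$$
This proves (D.8) for stage $k+1$.

By (D.8), during stage $k$,
$$\mathbb P\big(\mathcal L(\theta_t)>(K+1)\lambda_k\big)\le(2k+1)e^{-N},\qquad k\le\log_2N .$$
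In the last stage $\lambda_k<2/N$, and in every earlier stage $\lambda_k\le2S/t$. Since $\mathcal L$ is bounded, $\mathbb E\mathcal L(\theta_t)\le C(1/t+1/N)$. ∎
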